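\documentclass[conference,10pt,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[ruled,lined,linesnumbered]{algorithm2e}
\newtheorem{df}{Definition}
\newtheorem{ps}{Proposition}
\newtheorem{lm}{Lemma}

\title{Short Proofs for Delay-Optimal Distributed Edge Computing over a Shared Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed edge computing speeds up a task by dividing it among nearby devices. We revisit Gong's model of this problem, in which a given set of devices shares one channel, the workload is arbitrarily divisible, and the communication delays are known and independent of the allocation. We give short proofs of its main results. First, one inequality yields both the structure of an optimal schedule and the optimal allocation, in place of four exchange and shifting arguments. Next, we prove the $k/N$ guarantee of Gong's ordering algorithm, which optimizes the first $k$ of $N$ communications, by deleting the smallest term of a sum. The guarantee concerns the workload that can be computed during these $N$ communications. For $k<N$ the same proof gives $k/(N-1)$, which is tight when the rest of the order is arbitrary. We also observe that Smith's ratio rule solves the ordering problem exactly, so that a delay-optimal policy in this model can be found in $O(N\log N)$ time.
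\end{abstract}

\section{Introduction}

An end device with a heavy computation task can shorten it by having several edge devices work in parallel. Each of them must receive an input and return a result, and on a shared wireless channel these messages must take turns. The delay of the task therefore depends both on how the workload is divided and on how the messages are scheduled.

Gong~\cite{gong} studied this problem for a divisible workload and communication delays that do not depend on the allocation. That paper has two main results. The first is that a three-phase algorithm allocates the workload optimally for any schedule of a certain form, and that schedules of this form suffice \cite[Lemmas 1--3, Proposition 1]{gong}. The second concerns the order of the $N$ returned results. Optimizing only the first $k$ positions achieves at least $k/N$ of the largest workload that can be computed while the results are being returned \cite[Proposition 4]{gong}.

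We prove both results in full, directly from the model and without using any outside theorem. Our contributions are the following.
\begin{itemize}
\item We derive the first result from one bound on the time available to a device for computing. The bound holds for every schedule, so no schedule has to be transformed. The original proof uses two exchange arguments and two shifting arguments.

\item We derive the second result by removing one node from a best partial order of communications. The original proof constructs a new complete order for each of the $\binom Nk$ sets of positions in an optimal order, compares sets of successors, and double counts. The shorter proof also gives the exact worst-case ratio $k/(N-1)$ for $k<N$.

\item We point out that the ordering problem, solved in~\cite{gong} for uniform rates or uniform delays, is solved for all rates and delays by the classical rule of Smith~\cite{smith}. Neither of the two proofs above depends on this fact.
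\end{itemize}

Section~\ref{sc:rel} discusses earlier work and Section~\ref{sc:mod} sets up the model. The results are stated in Section~\ref{sc:main} and illustrated in Section~\ref{sc:ex}, and Section~\ref{sc:con} concludes. All proofs are in the appendix.

\section{Related Work}\label{sc:rel}

\noindent\textbf{Distributed edge computing.} The model and both algorithms below are due to Gong~\cite{gong}. So is one observation that we keep: a communication overlaps no less computation when fewer nodes precede it. We combine it with the standard device of discarding a smallest term to compare consecutive averages. Our comparisons refer to the arXiv version of~\cite{gong}, which contains the only earlier proofs of these results that we have seen. We recall a later journal treatment by Gong and coauthors, but have not been able to consult it.

\noindent\textbf{Divisible load scheduling.} Beaumont et al.~\cite{bmr,bmrr} study divisible loads with return messages whose delays are proportional to the load. For fixed orders they send inputs as early and results as late as possible, and describe the feasible allocations by linear inequalities. Our Lemma~\ref{lm:fit} is the counterpart of that description for fixed delays, proved against all preemptive schedules. Yang et al.~\cite{yang} study the complexity of divisible load scheduling. As we recall it, their treatment of pure start-up costs without return messages already uses the forward order of our Proposition~\ref{ps:sort}.

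\noindent\textbf{Single-machine scheduling.} Smith~\cite{smith} showed that total weighted completion time is minimized by sorting jobs in ascending ratio of processing time to weight. The pairwise proof that we include is classical; see~\cite{gw} for a related geometric view. Bounding a completion time by the work finished up to that time is also standard. We claim no novelty for these tools.

\section{System Model and Problem Formulation}\label{sc:mod}

\noindent\textbf{Computation.} There are $N$ nodes, and node $i$ computes at a known rate $r_i>0$. An \emph{allocation} divides the total workload $w\ge0$ into real amounts $w_i\ge0$. As in \cite[Sections IV-A to IV-C]{gong}, every node takes part, even if its workload is zero.

\noindent\textbf{Communication.} Node $i$ needs a \emph{forward} communication of duration $s_i\ge0$ before it computes, and a \emph{backward} communication of duration $d_i\ge0$ afterwards. These durations are known and do not depend on $w_i$. The channel is available from time $0$ and carries one communication at a time. A schedule may preempt communications, leave the channel idle, and interleave the two directions. We write
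\[
R=\sum_i r_i,\qquad D=\sum_i(s_i+d_i),\qquad z^+=\max(z,0).
\]

\noindent\textbf{Delay.} A \emph{policy} consists of an allocation and a schedule. Let $a_i$ be the time at which the forward communication of node $i$ ends, and $b_i$ the time at which its backward communication starts. The policy is \emph{feasible} if
\begin{equation}\label{eq:feas}
w_i\le r_i(b_i-a_i)\quad\text{for all } i.
\end{equation}
Its \emph{delay} is the time at which the last communication ends.

\begin{df}[Delay minimization]
Given $w$ and all $r_i,s_i,d_i$, find a feasible policy of least delay.
\end{df}

\noindent\textbf{Orders.} A policy \emph{has orders} $(I,J)$ if $I$ lists the nodes by nondecreasing $a_i$ and $J$ lists them by nondecreasing $b_i$. Every policy has at least one such pair. Define
\[
x_i=\sum_{j\text{ after }i\text{ in }I}s_j,\qquad
y_i=\sum_{j\text{ before }i\text{ in }J}d_j,
\]
\[
u(I)=\sum_i r_ix_i,\qquad v(J)=\sum_i r_iy_i .
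\]
If the backward communications run consecutively in the order $J$, then $v(J)$ is the workload that can be computed while they run. The quantity $u(I)$ has the same meaning for the forward communications.

\section{Optimal Computation Allocation and Communication Scheduling}\label{sc:main}

\subsection{Structure of Optimal Schedules}

For $T\ge D$, the \emph{two-block schedule} $S(I,J,T)$ runs the forward communications consecutively in the order $I$, starting at time $0$. It runs the backward communications consecutively in the order $J$, ending at time $T$.

\begin{lm}\label{lm:fit}
If a feasible policy has orders $(I,J)$ and delay $T$, then
\begin{equation}\label{eq:fit}
T\ge D,\qquad w_i\le r_i(x_i+y_i+T-D)\quad\text{for all } i.
\end{equation}
Conversely, if an allocation satisfies~\eqref{eq:fit}, then it is feasible with the schedule $S(I,J,T)$.
\end{lm}

Thus any feasible policy can be replaced by a two-block policy with the same allocation and delay. A two-block schedule is non-preemptive, puts all forward communications first, and has no idle time within either block. These are the three properties in \cite[Lemmas 1--3]{gong}.

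\subsection{Optimal Computation Allocation}

The three terms $x_i$, $y_i$ and $T-D$ in~\eqref{eq:fit} correspond to the three phases of Gong's allocation, restated as Algorithm~\ref{al:alloc}.\footnote{We follow the verbal description in \cite[Section IV-B]{gong}. The pseudocode there has index slips: its Phase 2 omits the last node and counts a node's own backward delay as computing time.}

\begin{algorithm}[t]
\textbf{input:} orders $(I,J)$, workload $w$, all $r_i,s_i,d_i$\;
Phase 1: give each node $i$ in turn $r_ix_i$ units, or all the remaining workload if that is less\;
Phase 2: do the same with $r_iy_i$ in place of $r_ix_i$\;
Phase 3: divide any remaining workload in proportion to the rates $r_i$\;
\textbf{output:} the total $w_i$ given to each node $i$
\caption{Three-phase allocation~\cite{gong}}\label{al:alloc}
\end{algorithm}

\begin{ps}\label{ps:alloc}
For any orders $(I,J)$, the least delay of a feasible policy with these orders is
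\begin{equation}\label{eq:delay}
T(I,J)=D+\frac{\bigl(w-u(I)-v(J)\bigr)^+}{R}.
\end{equation}
The allocation of Algorithm~\ref{al:alloc} attains it with a two-block schedule.
\end{ps}

This contains \cite[Proposition 1]{gong}. It also shows that, to minimize the delay, it suffices to maximize $u(I)$ and $v(J)$ separately.

\subsection{Scheduling Order of Communications}

Reversing the order and replacing each $d_i$ by $s_i$ turns $v$ into $u$, so we concentrate on $v$. Let $v^*=\max_Jv(J)$. A \emph{$k$-list} is a sequence $L=(L_1,\dots,L_k)$ of distinct nodes. Its \emph{score} is
\begin{equation}\label{eq:score}
f(L)=\sum_{p=1}^k d_{L_p}\bigl(R-r_{L_1}-\dots-r_{L_p}\bigr).
\end{equation}
Every term is nonnegative. For a complete order $J$ we have $f(J)=v(J)$, since both are the sum of $d_ir_j$ over the pairs with $i$ before $j$. Gong's ordering algorithm is Algorithm~\ref{al:order}.

\begin{algorithm}[t]
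\textbf{input:} $k\in\{1,\dots,N\}$, all $r_i,d_i$\;
find a $k$-list of largest score by enumeration\;
append the other nodes in any order\;
\textbf{output:} the resulting order $J$
\caption{Optimizing the first $k$ positions~\cite{gong}}\label{al:order}
\end{algorithm}

\begin{ps}\label{ps:approx}
For $1\le k\le N$, every output $J$ of Algorithm~\ref{al:order} satisfies $v(J)\ge\frac kN v^*$. If $k<N$, it satisfies $v(J)\ge\frac{k}{N-1}v^*$.
\end{ps}

The first bound is \cite[Proposition 4]{gong}. Both bounds hold because the best score per listed node cannot increase with the length of the list. An example in the appendix shows that, for each $N$ and $k<N$, no constant larger than $k/(N-1)$ holds for every output.

The enumeration can in fact be avoided altogether.

\begin{ps}\label{ps:sort}
Ordering the nodes by nonincreasing $d_i/r_i$ maximizes $v$, and ordering them by nondecreasing $s_i/r_i$ maximizes $u$. With these orders, the policy of Proposition~\ref{ps:alloc} has the least delay among all feasible policies. It can be computed with $O(N\log N)$ arithmetic operations and comparisons.
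\end{ps}

This is Smith's rule with the computation rates as weights. With uniform rates, the longest backward communication goes first. With uniform delays, the slowest node returns its result first. These two cases are \cite[Propositions 2 and 3]{gong}.

\section{Numerical Example}\label{sc:ex}

Let $r=(2,1,8)$, $s=d=(4,1,6)$ and $w=110$, so that $R=11$ and $D=22$. Proposition~\ref{ps:sort} gives $I=(3,2,1)$ and $J=(1,2,3)$, with $u(I)=v(J)=44$. By~\eqref{eq:delay} the least delay is $24$. Nodes $1$, $2$ and $3$ compute during $[11,13]$, $[7,17]$ and $[6,18]$, and complete $4$, $10$ and $96$ units.

\section{Conclusion and Future Work}\label{sc:con}

For a fixed set of nodes on one channel, with a divisible workload and fixed communication delays, the optimal allocation follows from one inequality. The guarantee of Gong's ordering algorithm follows from deleting one term, and sorting gives an exactly optimal order. We have not treated the selection of nodes, or delays that are random or depend on the allocation. For node selection, \eqref{eq:delay} and Proposition~\ref{ps:sort} give the exact delay of each candidate set, which may be a useful starting point.

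\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lm:fit}}

Communications do not overlap, so $T\ge D$. The forward communications of $i$ and of its predecessors in $I$ lie in $[0,a_i]$. The backward communications of $i$ and of its successors in $J$ lie in $[b_i,T]$. Their durations add up to $D-x_i-y_i$, so
\[
a_i+(T-b_i)\ge D-x_i-y_i .
\]
Together with~\eqref{eq:feas}, this gives~\eqref{eq:fit}. In $S(I,J,T)$ the displayed inequality is an equality for every $i$, so there~\eqref{eq:fit} gives~\eqref{eq:feas}.\hfill$\square$

\subsection*{Proof of Proposition~\ref{ps:alloc}}

For a feasible policy with orders $(I,J)$ and delay $T$, summing~\eqref{eq:fit} over $i$ gives $w\le u(I)+v(J)+R(T-D)$. Since also $T\ge D$, we get $T\ge T(I,J)$.

Phases 1 and 2 of Algorithm~\ref{al:alloc} give node $i$ at most $r_i(x_i+y_i)$, and they leave $(w-u(I)-v(J))^+$ unallocated. Phase 3 therefore gives it exactly $r_i(T(I,J)-D)$. So~\eqref{eq:fit} holds with $T=T(I,J)$, and Lemma~\ref{lm:fit} applies.\hfill$\square$

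\subsection*{Proof of Proposition~\ref{ps:approx}}

Let $V_m$ be the largest score of an $m$-list. For $2\le m\le N$, take a best $m$-list and delete the node whose term in~\eqref{eq:score} is smallest. That term is at most $V_m/m$. No other term decreases, because the only possible change to it is that one rate is no longer subtracted. Hence $V_{m-1}\ge V_m-V_m/m$, that is,
\[
\frac{V_1}{1}\ge\frac{V_2}{2}\ge\dots\ge\frac{V_N}{N}=\frac{v^*}{N}.
\]
Appending nodes adds nonnegative terms, so $v(J)\ge V_k\ge kv^*/N$.

The last term of an $N$-list is zero, so $V_{N-1}=v^*$ as well. For $k<N$ the same chain thus gives $v(J)\ge kv^*/(N-1)$.\hfill$\square$

\subsection*{Proof of Proposition~\ref{ps:sort}}

A pair $\{i,j\}$ contributes $d_ir_j$ to $v(J)$ if $i$ comes first, and $d_jr_i$ otherwise. Now $d_ir_j\ge d_jr_i$ exactly when $d_i/r_i\ge d_j/r_j$. The stated order therefore obtains the larger contribution from every pair at once. The claim for $u$ follows by reversal.

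Every policy has some pair of orders, and~\eqref{eq:delay} is nonincreasing in $u$ and $v$, so the resulting policy is optimal. After two sorts, all $x_i$ and $y_i$, the allocation and the schedule are obtained from running sums in $O(N)$ operations.\hfill$\square$

\subsection*{Tightness of the ratio $k/(N-1)$}

Fix $1\le k<N$ and $0<\varepsilon<1/N^2$. Let $(d_i,r_i)=(1,\varepsilon)$ for $i<N$, and $(d_N,r_N)=(0,1)$. A $k$-list without node $N$ scores at least $k$. A $k$-list with node $N$ scores at most $(k-1)(1+N\varepsilon)<k$. So Algorithm~\ref{al:order} chooses a list without node $N$, and may then put that node in position $k+1$. In that case
\[
v(J)=k+\binom{N-1}{2}\varepsilon,\qquad
v^*=N-1+\binom{N-1}{2}\varepsilon,
\]
where $v^*$ is attained by putting node $N$ last. The ratio tends to $k/(N-1)$ as $\varepsilon\to0$.

\end{document}
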